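# Learning Many Unknown Oscillators with Few Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner chooses among reward channels driven by a sum of $d$ unknown oscillators. It consults its observations at only $M$ checkpoints, which it may schedule adaptively. We determine the trade-off between checkpoints and regret. When $d$ is a sufficiently large power of $\log T$ and $M\gtrsim d^3\log T$, the minimax regret over $T$ rounds is $\sqrt T+(T/M)^{2/3}$, up to a factor $T^\epsilon$. About $T^{1/4}$ checkpoints are therefore necessary and sufficient for square-root regret, although logarithmically many suffice for known frequencies. The upper bound covers every deterministic linear system with bounded outputs and spectral radius at most one. The lower bound uses trigonometric polynomials with polylogarithmically many terms that isolate any one of a large family of time windows. The same construction shows that these signals have nearly linear eluder dimension and that optimistic learners can incur nearly linear regret.

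## 1 Introduction

An operator selects two of four channels whose rewards follow several overlapping cycles. From time to time, the operator reviews the recorded rewards and issues a schedule. That schedule runs until the next review. Reviews take work, so each schedule should last as long as possible.

Jayraj, Goyal, and Goyal (2026) study this decision for one or two oscillators. Their controller fits a model at a *checkpoint* and uses a confidence set to decide how long to follow it. In one experiment, 49 fits come close to the performance of 1,023. Their regret theorem permits an update in every round, so it does not guarantee such savings. They leave many competing signals open, and identify the difficulty as bounding how long an evolving state may go unobserved.

We answer the duration question for superposed oscillators. Performance is measured by *regret*, the total shortfall from the best choice in each round. Holding schedules for $L$ rounds adds regret of order $L^{2/3}$. In the worst case, choosing the durations from the data cannot improve this exponent. A schedule can thus last about $T^{3/4}$ rounds before its cost exceeds the unavoidable $\sqrt T$.

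Two facts produce the exponent. First, a few oscillators can hide a change of ranking in any one of a great many time windows, and only costly measurements give advance warning. Second, $\Lambda$ randomly placed measurements reduce every forecast error to about $\Lambda^{-1/2}$. The learner pays $\Lambda$ for these measurements and $L\Lambda^{-1/2}$ for a block that it gets wrong. The two costs balance at $L^{2/3}$.

## 2 Related work

**Recurring rewards and hidden dynamics.** The closest work is Jayraj et al. (2026), from which we take the four-channel geometry and the checkpoint protocol. Chen et al. (2025) learn unknown integer periods. Ohnishi et al. (2022) estimate periods and eigenvalues from bandit feedback, and Gornet and Sinopoli (2024) predict the rewards of a linear Gaussian system. These works do not determine how often the learner must update.

**Limited updates.** Stationary bandits need only $O(\log\log T)$ batches (Perchet et al., 2016; Gao et al., 2019). The same holds for general reward classes with independent, identically distributed contexts (Simchi-Levi and Xu, 2022). Linear bandits with adversarial contexts need polynomially many batches on a fixed grid (Han et al., 2020), but only logarithmically many policy changes (Abbasi-Yadkori et al., 2011; Ruan et al., 2021).

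Known frequencies give a linear bandit whose future features are known. The logarithmically many change times can then be announced in advance. Our lower bound shows that this remedy fails for unknown frequencies. For general classes, the delayed-feedback bound of Levy et al. (2025) gives regret of order $T/\sqrt M$ when applied to $M$ equal blocks.

**Sparse signals and selected measurements.** The energy of a sparse Fourier sum on an interval controls its values in and near that interval (Juditsky and Nemirovski, 2015; Chen et al., 2016; Chen and Price, 2019; Zhang, 2026). Our upper bound adapts the recurrence argument of Chen et al. (2016). Our lower bound shows how badly this control can fail on a subset selected by rewards. It uses the spheres of Behrend (1946), which also appear in matching vector codes (Dvir et al., 2011).

**Optimism and its alternatives.** The eluder dimension bounds the regret of optimistic learners (Russo and Van Roy, 2013). It can be exponential for rectified linear units (Li et al., 2022), and confidence-based rules can fail on specially built classes (Foster et al., 2018). We exhibit both effects for sinusoids, with time as the only context. Our controller combines inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), regressor elimination (Agarwal et al., 2012), and a median version of halving (Littlestone, 1988).

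## 3 A block is chosen before it is observed

Identify the plane with $\mathbb C$. In round $t\in\{1,\dots,T\}$ the hidden signal is

$$
s(t)=\sum_{j=1}^d z_je^{\mathrm i\omega_jt},\qquad \sum_{j=1}^d|z_j|\le1 .
$$

The frequencies $\omega_j$ and initial states $z_j$ are unknown. Two horizontal channels have mean $\operatorname{Re}s(t)$, and two vertical channels have mean $\operatorname{Im}s(t)$. The learner selects two channels and observes their rewards with independent $N(0,\sigma^2)$ noise. It knows $d$, $T\ge2$, and $\sigma$. Throughout, $T^{-1/2}\le\sigma\le1$, and $C$ denotes an absolute constant.

The regret $R_T$ sums, over rounds, the mean of the best pair minus the mean of the selected pair.

A *policy with $M$ checkpoints* divides the horizon into at most $M$ blocks. At the start of a block it sees all earlier rewards. It then chooses the block's length and all its actions, possibly at random. The last round of each block is a checkpoint. Computation is unrestricted. Every use of new rewards counts as a checkpoint, whether or not it leads to a new fit.

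Let $\mathcal R(T,M,d)$ be the smallest worst-case expected regret of such a policy.

**Theorem 1 (The cost of holding a schedule).**

(a) For all $d$ and $T$, and all $M\ge Cd^3\log T$,

$$
\mathcal R(T,M,d)\le Cd^7\log^2T\,\Big\{\sigma\sqrt T+(\sigma T/M)^{2/3}\Big\}.
$$

(b) For every $\epsilon\in(0,1/4)$ there are constants $c_\epsilon,T_\epsilon$ such that, for $T\ge T_\epsilon$, $d\ge(\log T)^{c_\epsilon}$, and every $M\ge1$,

$$
\mathcal R(T,M,d)\ge\max\Big\{\tfrac18\sigma\sqrt T,\ T^{-\epsilon}(\sigma T/M)^{2/3}\Big\}.
$$

Fix $\sigma$ and $\alpha\ge0$, and allow factors polynomial in $d$ and $\log T$. The theorem says that $T^\alpha$ checkpoints can guarantee regret $T^\beta$ for all $d$ if and only if

$$
\beta\ge\max\Big\{\frac12,\ \frac23(1-\alpha)\Big\}.
$$

Logarithmically many checkpoints give exponent $2/3$. Exponent $1/2$ becomes possible exactly at $\alpha=1/4$.

## 4 What a sum of oscillators can hide

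A trigonometric polynomial *with $d$ terms* is a function $\sum_{j=1}^d c_je^{2\pi\mathrm i\nu_ju}$ on $\mathbb R/\mathbb Z$. Its integer frequencies $\nu_j$ may be very large.

**Theorem 2 (Hidden windows).** For every $\epsilon\in(0,1/4)$ there are constants $C_\epsilon=O(\epsilon^{-2})$ and $N_\epsilon$ with the following property. Let $N\ge N_\epsilon$, let $2\le S\le N$, and put $d_0=(\log N)^{C_\epsilon}$.

There are at least $S$ disjoint intervals $J_x\subset(0,1)$ of equal length, called *windows*. Each contains a closed interval $I_x$, its *core*, of length at least $N^{-\epsilon}/S$. There are also trigonometric polynomials $h$ and $g_x$, with values in $[0,1]$ and at most $d_0$ terms each, such that:

1. $h\le N^{-3}$ on every core, and $h\ge1/d_0$ outside the windows.
2. $g_x\ge1/2$ on $J_x$, and $g_x\le N^{-3}$ on every other window.

Think of $h$ as the price of reading a channel. The price almost vanishes on the cores, which together fill at least an $N^{-\epsilon}$ fraction of time. A perturbation $g_x$ changes the ranking on its own core. Readings in all other windows reveal almost nothing about it.

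The proof labels each window by the digits of its position and keeps the labels on one sphere. A point of the sphere is identified by an inner product, and a suitable frequency computes that inner product in its phase. Done directly, this needs so much room between digits that the windows fill very little time. We split the inner product into $O(1/\epsilon)$ pieces with small coefficients. This step recovers the density needed for the sharp exponent (Appendix A).

**Theorem 3 (A floor for adaptive checkpoints).** Let $\epsilon,d_0$ be as in Theorem 2, with $N_\epsilon$ enlarged if necessary. If $N_\epsilon\le N\le\sqrt T/\sigma$ and $d\ge2d_0$, then for every $M\ge1$,

$$
\mathcal R(T,M,d)\ge\sigma\sqrt T\,\max\Big\{\frac18,\ \frac{N^{1/3-\epsilon}}{M^{2/3}}\Big\}.
$$

With $4M$ windows, some window is likely to contain no checkpoint. The learner must then either pay to measure its perturbation beforehand or guess its sign (Appendix B).

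The obstruction starts at much smaller orders than Theorem 1 uses. Taking $N=\exp\{(\log\log T)^2\}$ shows that a fixed power of $\log\log T$ oscillators already rules out $\widetilde O(\sqrt T)$ regret with polylogarithmically many checkpoints. The bound also holds if the learner is told $h$. The only unknown part is then a signed copy of one fixed waveform, driven by $O(1/\epsilon)$ fundamental frequencies and phases.

## 5 Probe, check, and hold

The controller works in a larger model. There are $K\ge2$ actions with means

$$
\mu_i(t)=c_i^\top\Phi^tz\in[-1,1],\qquad 1\le t\le T. \tag{1}
$$

The vectors $c_i,z$ and the matrix $\Phi\in\mathbb R^{D\times D}$ are unknown, and $\Phi$ has spectral radius at most one. Its eigenvalues may be repeated or arbitrarily close. Playing $i_t$ reveals $Y_t=\mu_{i_t}(t)+\varepsilon_t$, with independent centered Gaussian noise of variance at most $\sigma^2$. Averaging the rewards of a pair places Section 3 in this model, with $K=6$ and $D=2d$.

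**Retain the plausible models.** Fix a finite set $\mathcal N$ of models of the form (1) that approximates every such model within $1/T$, at all actions and rounds. We can arrange $\log|\mathcal N|\le CKD\log(KT)$ (Appendix C.1). The loss of a model $\theta$ after $n$ rounds is

$$
\mathcal L_n(\theta)=\sum_{t\le n}\{Y_t-\mu^\theta_{i_t}(t)\}^2 .
$$

**Hold their median.** The controller keeps a reference set $\mathcal V\subseteq\mathcal N$. Its forecast $f_i(t)$ is the lower median of $\mu_i^\theta(t)$ over $\theta\in\mathcal V$.

**Probe around the forecast.** Let $\hat\imath_t$ maximize $f_i(t)$. Put

$$
q_t(i)=\frac1{K+\gamma\{f_{\hat\imath_t}(t)-f_i(t)\}}\qquad(i\ne\hat\imath_t),
$$

and give $\hat\imath_t$ the remaining mass. The action distribution is

$$
p_t(i)=(1-\xi_t)q_t(i)+\frac{\xi_t}K,\qquad \xi_t=\min\Big\{\frac12,\frac\Lambda t\Big\}. \tag{2}
$$

The parameters are

$$
L=\Big\lceil\frac{2T}M\Big\rceil,\qquad H=(2D)^3,\qquad \ell=1+\log(T|\mathcal N|),
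$$

$$
\gamma=\frac{\sqrt{KT}}{\sigma\ell},\qquad \Lambda=10^4KH^2\ell\,\{1+(\sigma L)^{2/3}\}.
$$

## 6 The learning rule and its guarantee

**Algorithm 1. Checked median commitment.**

1. Set $\mathcal C=\mathcal V=\mathcal N$. The first block has $\min\{T,\lceil2\Lambda\rceil\}$ rounds.
2. Draw the block's actions independently from (2), and execute them.
3. At its endpoint $n$, remove from $\mathcal C$ every $\theta$ with $\mathcal L_n(\theta)>\min_{\mathcal N}\mathcal L_n+8\sigma^2\ell$.
4. If $0<|\mathcal C|\le\frac23|\mathcal V|$, set $\mathcal V=\mathcal C$.
5. If $n<T$, return to step 2 with a block of length $\min\{T-n,\ L,\ \lfloor n/(2H)\rfloor\}$.

**Theorem 4 (A guarantee for unknown linear dynamics).** Let $M\ge140D^3\log T$. Algorithm 1 uses at most $M$ checkpoints, at times fixed in advance. For every model (1),

$$
\mathbb ER_T\le C\log^2(KT)\Big[K^{3/2}D\,\sigma\sqrt T+K^2D^7\big\{1+(\sigma T/M)^{2/3}\big\}\Big].
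$$

Its forecast changes at most $CKD\log(KT)$ times.

Uniform probes keep every surviving model, and hence the median, within $\sigma(\sigma L)^{-1/3}$ of the truth on the next block. Forecast errors therefore cost $O((\sigma L)^{2/3})$ in any one block. If the median accumulates much error, a third of the reference models are eliminated. This can happen only $O(\ell)$ times (Appendix C).

Theorems 3 and 4 separate checking a forecast from replacing it. At polylogarithmic order and fixed noise, square-root regret takes about $T^{1/4}$ checks, yet only polylogarithmically many of them need to change the forecast.

## 7 From hidden windows to failed optimism

Hidden windows also affect learners that update in every round.

Call a sequence of rounds *$\delta$-eluding* for a class if, at each of its rounds, two members of the class differ by more than $\delta$, while their squared differences on its earlier rounds sum to at most $\delta^2$. The eluder dimension at scale $\delta$ is at least the length of any such sequence.

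For optimism, consider choosing between a channel with known mean $r(t)$ and a channel with unknown mean in a class $\mathcal F$, at unit noise. An *optimistic rule* forms sets $\mathcal C_t\subseteq\mathcal F$ from earlier observations, with $\Pr_f\{f\in\mathcal C_t\}\ge3/4$ for all $f$ and $t$. It selects the unknown channel exactly when some $f\in\mathcal C_t$ has $f(t)>r(t)$.

**Proposition 1 (Nearly linear eluder dimension and optimistic regret).** For every $\epsilon\in(0,1/4)$ and all large $T$, there is $d=(\log T)^{O(\epsilon^{-2})}$ such that:

(a) The $[0,1]$-valued sums of $d$ complex sinusoids on $\{1,\dots,T\}$ have eluder dimension at least $T^{1-\epsilon}$ at scale $1/4$.

(b) There are such a sum $r$ and a bound $A\le1$ with the following property. Let $\mathcal F$ consist of the real sums of $d$ complex sinusoids whose amplitudes total at most $A$. Every optimistic rule has expected regret at least $T^{1-\epsilon}$ when the unknown mean is zero.

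On the same class, Theorem 4 gives regret $\widetilde O(\sqrt T)$. An optimistic rule never reads a channel at times when it is certainly worse. Here those are the readings that test all the windows at once.

## 8 Conclusion

For superposed unknown oscillators, the worst-case price of holding a schedule is the two-thirds power of its length. A fixed timetable attains this exponent, and no confidence check can improve it. Random probes limit the size of a surprise, but a few oscillators leave too many places where one could occur.

Two limitations remain. Algorithm 1 enumerates a cover whose size is exponential in the order, so it is not computationally efficient. We also do not determine the number of checkpoints needed for a fixed number of pure sinusoids as $T$ grows.

## Appendix A. Proof guide and the hidden windows

This appendix proves Theorem 2. Appendix B derives Theorem 3 and Proposition 1 from it. Appendix C proves Theorem 4 independently.

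Theorem 1(a) is Theorem 4 with $K=6$ and $D=2d$, using $\sigma\sqrt T\ge1$. Theorem 1(b) is Theorem 3 with $N=\sqrt T/\sigma\in[\sqrt T,T]$.

**Proof of Theorem 2.** Write $\|\phi\|$ for the distance from $\phi$ to the nearest integer. All estimates assume that $N$ is large in terms of $\epsilon$. Put

$$
k=\lceil4/\epsilon\rceil,\quad B=\lceil\log N\rceil,\quad b=B^k,\quad Q=B^{k+2},\quad\eta=N^{-3}.
$$

Let $m$ be the least integer with $b^{m-3}\ge S$. Then $4\le m\le4+\log N/\log b\le B/16$, so

$$
16\,mBb\le Q. \tag{3}
$$

**The windows.** The squared Euclidean norm takes at most $mb^2\le b^3$ values on $\{0,\dots,b-1\}^m$. Hence some sphere

$$
\mathcal X=\{x\in\{0,\dots,b-1\}^m:\ |x|^2=\varrho\}
$$

has at least $b^{m-3}\ge S$ points. Since $S\ge2$, it does not contain zero. For $x\in\mathcal X$, put $u_x=\sum_{i=1}^mx_iQ^{-i}$ and

$$
J_x=\{u:|u-u_x|<Q^{-m-1}\},\qquad I_x=\{u:|u-u_x|\le Q^{-m-1}/8\}.
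$$

The centers are distinct multiples of $Q^{-m}$ in $(0,1)$, so the windows are disjoint and lie in $(0,1)$. Minimality of $m$ gives

$$
Q^{m+1}=Q^5(b^{m-4})^{1+2/k}\le Q^5SN^{\epsilon/2}\le SN^\epsilon/4 .
$$

Each core therefore has length at least $N^{-\epsilon}/S$.

Inside a window, multiplication by a power of $Q$ exposes one digit. For $u\in J_y$ and $1\le i\le m$,

$$
Q^{i-1}u\equiv\frac{y_i}Q+r_i\pmod1,\qquad |r_i|\le\frac{2b}{Q^2}. \tag{4}
$$

Indeed, the later digits contribute at most $2(b-1)/Q^2$, and the displacement from $u_y$ contributes at most $Q^{-2}$.

**One bump.** Let $n=Q^2B^2$. Let $W$ be the convolution of the indicator of $\{\|\phi\|\le1/(4Q)\}$ with the probability density on $\mathbb R/\mathbb Z$ proportional to $\cos^{2n}(\pi\phi)$. Then $0\le W\le1$, and the frequencies of $W$ lie in $\{-n,\dots,n\}$.

The normalizing integral is $4^{-n}\binom{2n}n\ge1/(2n+1)$, and $\cos^{2n}(\pi\phi)\le e^{-n\pi^2\|\phi\|^2}$. The density thus puts mass at most $(2n+1)e^{-\pi^2B^2/64}\le\eta$ on $\{\|\phi\|\ge1/(8Q)\}$. Consequently,

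$$
W(\phi)\ge1-\eta\ \text{ if }\|\phi\|\le\frac1{8Q},\qquad W(\phi)\le\eta\ \text{ if }\|\phi\|\ge\frac3{8Q}. \tag{5}
$$

**Isolating one window.** Expand the coordinates of $x\in\mathcal X$ in base $B$:

$$
x=\sum_{j=0}^{k-1}B^jx^{(j)},\qquad x^{(j)}\in\{0,\dots,B-1\}^m .
$$

Put $\nu_j=\sum_{i=1}^mx_i^{(j)}Q^{i-1}$ and define

$$
g_x(u)=\prod_{j=0}^{k-1}W\Big(\nu_ju-\frac{\langle x^{(j)},x\rangle}Q\Big).
$$

This function has values in $[0,1]$ and at most $(2n+1)^k=B^{O(k^2)}$ terms.

Let $u\in J_y$. By (3) and (4), the argument of factor $j$ is congruent modulo one to

$$
\frac{\langle x^{(j)},y-x\rangle}Q+r,\qquad |r|\le\frac{2mBb}{Q^2}\le\frac1{8Q}.
$$

If $y=x$, then (5) gives $g_x(u)\ge(1-\eta)^k\ge1/2$.

If $y\ne x$, equality of the two norms gives

$$
\sum_jB^j\langle x^{(j)},y-x\rangle=\langle x,y-x\rangle=-\tfrac12|x-y|^2\ne0 .
$$

Some $\langle x^{(j)},y-x\rangle$ is therefore a nonzero integer, of absolute value at most $mBb\le Q/16$. The corresponding argument is at least $7/(8Q)$ from every integer, so $g_x(u)\le\eta$. This proves property 2.

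**Pricing the other times.** For $1\le i\le m$ and $0\le c<b$, put $w_{i,c}(u)=W(Q^{i-1}u-c/Q)$. Define $m+2$ tests:

$$
E_0=1-W(Q^mu),\qquad E_i=1-\sum_cw_{i,c}\quad(1\le i\le m),\qquad E_{m+1}=\varrho-\sum_{i,c}c^2w_{i,c}.
$$

Each has absolute value at most $\Gamma=mb^3$. Set

$$
h=\frac1{(m+2)\Gamma^2}\sum_{i=0}^{m+1}E_i^2 .
$$

Then $0\le h\le1$. The frequencies of every test lie in $\{jQ^i:|j|\le n,\ 0\le i\le m\}$, so $h$ has at most $(m+1)^2(2n+1)^2=B^{O(k)}$ terms.

On a core $I_y$, we have $\|Q^mu\|\le1/(8Q)$. By (3)–(5), each $w_{i,c}$ is within $\eta$ of $\mathbf 1\{c=y_i\}$. Hence every $|E_i|\le\Gamma\eta$, and $h\le\eta^2$.

Conversely, suppose that $|E_i(u)|\le\tau:=1/(4\Gamma)$ for every $i$. We show that $u$ lies in a window.

For $1\le i\le m$, we have $\sum_cw_{i,c}\ge1-\tau>b\eta$. By (5), some digit $y_i\in\{0,\dots,b-1\}$ satisfies

$$
\|Q^{i-1}u-y_i/Q\|<\frac3{8Q}. \tag{6}
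$$

The test $E_0$ gives (6) for $i=m+1$ as well, with $y_{m+1}=0$.

For $i\le m$, every other digit has $w_{i,c}\le\eta$, and so $1-w_{i,y_i}\le\tau+b\eta$. Writing $y=(y_1,\dots,y_m)$, the last test yields

$$
\big|\varrho-|y|^2\big|\le\tau+mb^2(\tau+2b\eta)<1 .
$$

Both numbers are integers, so $y\in\mathcal X$.

It remains to locate $u$. We claim that, for $1\le i\le m+1$,

$$
u\equiv\sum_{j\le i}y_jQ^{-j}+\delta_i\pmod1,\qquad|\delta_i|<\tfrac38Q^{-i}.
$$

For $i=1$ this is (6). Given the claim at $i\le m$, we have $Q^iu\equiv Q^i\delta_i$. The real number $Q^i\delta_i-y_{i+1}/Q$ has absolute value below $3/8+b/Q\le1/2$. That absolute value is thus its distance to the integers, which is below $3/(8Q)$ by (6). Dividing by $Q^i$ proves the claim at $i+1$.

At $i=m+1$, the claim gives $u\in J_y$. Outside the windows, therefore, some test exceeds $\tau$ in absolute value, and

$$
h\ge\frac1{16(m+2)\Gamma^4}\ge B^{-O(k)}.
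$$

A suitable $C_\epsilon=O(k^2)$ gives property 1 and both bounds on the number of terms. ∎

## Appendix B. Lower bounds from hidden windows

We use two standard facts. Suppose two models are observed by the same policy, with $N(0,\sigma^2)$ noise. The Kullback–Leibler divergence between their histories is the expected sum of squared mean differences over the selected readings, divided by $2\sigma^2$. The expectation is under the first model, and the histories may include the policy's random seed. By Pinsker's inequality, the two expectations of any $[0,1]$-valued function of the history differ by at most $\sqrt{\mathrm{KL}/2}$.

### B.1 Adaptive checkpoints

**Proof of Theorem 3.** Let $f$ be a real trigonometric polynomial with at most $d$ terms, whose coefficients have total modulus at most one. Then $s(t)=\mathrm if(t/T)$ is an admissible signal, with horizontal mean zero and vertical mean $f(t/T)$.

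Let $v_t\in\{0,1,2\}$ count the selected vertical channels. The regret in round $t$ is $v_t|f(t/T)|$ if $f(t/T)\le0$, and $(2-v_t)f(t/T)$ otherwise. Fix a policy, and write its worst-case expected regret as $\kappa\sigma\sqrt T$.

**The square-root term.** Take the constant signals $f=\pm\delta$, where $\delta=\sigma/(4\sqrt T)$. Their divergence is at most $1/4$. With $\bar v=\sum_tv_t/(2T)$, their expected regrets sum to

$$
2T\delta\,\{1-\mathbb E_+\bar v+\mathbb E_-\bar v\}\ge T\delta .
$$

Thus $\kappa\ge1/8$.

For the other term we may assume $M\le\sqrt N$, since otherwise that term is at most $N^{-\epsilon}\le1/8$. We may also assume $\kappa\le N^{1/3}$.

**The alternatives.** Apply Theorem 2 with $S=4M$. Say that round $t$ lies in a window or core when $t/T$ does. Put

$$
A=\frac{N\sigma}{\sqrt T}\le1,\qquad a=\frac A{8d_0\sqrt{\kappa N}}=\frac\sigma{8d_0}\sqrt{\frac N{\kappa T}},
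$$

$$
f_0=-\frac A{2d_0}h,\qquad f_{x,\pm}=f_0\pm ag_x .
$$

The Fourier coefficients of $h$ and $g_x$ have modulus at most one, and $a\le A/(2d_0)$. All these signals are therefore admissible.

Under $f_0$, each vertical reading outside the windows costs at least $A/(2d_0^2)$. Hence

$$
\mathbb E_0\sum_{t\text{ outside the windows}}v_t\le\frac{2d_0^2\kappa\sigma\sqrt T}A=\frac{2d_0^2\kappa T}N .
$$

Compare $f_0$ with either $f_{x,\pm}$, using only the rounds before $J_x$. Since $g_x\le N^{-3}$ in the other windows,

$$
\mathrm{KL}\le\frac{a^2}{2\sigma^2}\Big\{\frac{2d_0^2\kappa T}N+2TN^{-6}\Big\}\le\frac{2a^2d_0^2\kappa T}{\sigma^2N}=\frac1{32}. \tag{7}
$$

**A window without a checkpoint.** Let $G_x$ be the event that no checkpoint lies in $J_x$. At most $M$ windows contain checkpoints, so some fixed $x$ has $\Pr_0(G_x)\ge3/4$.

Let $n_x$ be the number of rounds in its core. Since $T\ge N$ and $M\le\sqrt N$,

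$$
n_x\ge\frac{TN^{-\epsilon}}{4M}-1\ge\frac{TN^{-\epsilon}}{8M}.
$$

Let $\bar v_x$ be the average of $v_t/2$ over these rounds. Define

$$
Z_+=\mathbf 1_{G_x}(1-\bar v_x),\qquad Z_-=\mathbf 1_{G_x}\bar v_x .
$$

The block containing the first round of $J_x$ is chosen from earlier rewards. Its announced endpoint determines $G_x$, and on $G_x$ it contains the whole window. Thus $Z_\pm$ depend only on the random seed and the rewards before $J_x$. By (7),

$$
\mathbb E_{x,+}Z_++\mathbb E_{x,-}Z_-\ge\Pr\nolimits_0(G_x)-2\cdot\tfrac18\ge\tfrac12 .
$$

On the core, $|f_0|\le AN^{-3}/(2d_0)\le a/4$, because $\kappa\le N^{1/3}$. Hence $\pm f_{x,\pm}\ge a/4$ there, and the regret under $f_{x,\pm}$ is at least $an_xZ_\pm/2$. Averaging over the two signs gives

$$
\kappa\sigma\sqrt T\ge\frac{an_x}8,\qquad\text{so}\qquad\kappa^{3/2}\ge\frac{N^{1/2-\epsilon}}{512\,d_0M}.
$$

For large $N$ we have $512d_0\le N^{\epsilon/2}$, which proves $\kappa\ge N^{1/3-\epsilon}M^{-2/3}$. ∎

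### B.2 Eluder dimension and optimism

**Proof of Proposition 1.** Apply Theorem 2 with $\epsilon'=\epsilon/3$, $N=T$, and $S=\lfloor T^{1-\epsilon'}\rfloor$. Take $d=\lceil d_0\rceil$. Every core contains a round $t_x$. Every window has length at most $1/S$, so it contains at most $3T^{\epsilon'}$ rounds.

For (a), compare $g_x$ with zero. We have $g_x(t_x/T)\ge1/2$ and $\sum_{y\ne x}g_x(t_y/T)^2\le T^{-5}$. The rounds $t_x$ therefore form a $1/4$-eluding sequence of length at least $S$.

For (b), put

$$
a=T^{-\epsilon'},\qquad A=d_0a,\qquad r(t)=\tfrac12h(t/T)+\tfrac a4,\qquad f_x(t)=ag_x(t/T).
$$

Then $f_x\in\mathcal F$. Outside the windows, $r(t)\ge1/(2d_0)>A$, so an optimistic rule never selects the unknown channel there. The divergence between the histories under zero and under $f_x$ is thus at most

$$
\tfrac12a^2(3T^{\epsilon'}+T^{-5})\le\tfrac18 .
$$

Coverage under $f_x$ and Pinsker's inequality give $\Pr_0\{f_x\in\mathcal C_{t_x}\}\ge1/2$. On this event the rule selects the unknown channel at $t_x$, because $f_x(t_x)\ge a/2>r(t_x)$. That choice loses at least $a/4$. Summing over windows gives expected regret at least $Sa/8\ge T^{1-\epsilon}$. ∎

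## Appendix C. Analysis of checked median commitment

Write $\psi(e)=\min\{1,e^2/\sigma^2\}$.

### C.1 A finite cover

We use the sign-pattern bound of Warren (1968), in the form that allows zeros (Pollack and Roy, 1993). It says that $s$ real polynomials of degree at most $T$ in $v$ variables realize at most $(CTs)^v$ patterns in $\{-,0,+\}^s$.

By the Cayley–Hamilton theorem, all $K$ outputs of a model (1) satisfy one recurrence of order $D$. Each $\mu_i(t)$ is thus a polynomial of degree at most $T$ in the $D$ recurrence coefficients and the $KD$ initial values.

Apply the bound to the $KT(2T+1)$ polynomials $\mu_i(t)-j/T$, with integers $|j|\le T$. Two models with the same pattern differ by at most $1/T$ at every action and round. Choosing one model for each pattern that occurs gives $\mathcal N$, with $\ell\le CKD\log(KT)$.

### C.2 Past errors control the next block

**Lemma 1.** Let $g(t)=c^\top\Psi^tz$, where $\Psi$ has order $r\ge2$ and spectral radius at most one. Put $H=r^3$. If $n\ge2H$ and $n<t\le n+\lfloor n/(2H)\rfloor$, then

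$$
\psi(g(t))\le\frac{220H^2}n\sum_{u=1}^n\psi(g(u)).
$$

**Proof.** Put $\rho=1-1/r$ and

$$
F(w)=(1-w)\sum_{j=0}^{r^2-1}(\rho w)^j=\frac{1-(\rho w)^{r^2}}{1+\rho}\Big(1+\frac{\rho-w}{1-\rho w}\Big).
$$

On $|w|\le1$, the last fraction has modulus at most one. Since $\rho^{r^2}\le1/r$ and $2/(1+\rho)\le1+1/r$, we have $|F|\le(1+1/r)^2$ there.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $\Psi$, with multiplicity. For an integer $s\ge1$, define

$$
P(w)=\prod_{j=1}^rF(\lambda_j^sw)=1+\sum_{k=1}^H\beta_kw^k .
$$

Then $|P|\le e^2$ on the unit circle, so Parseval's identity gives $\sum_k|\beta_k|^2\le55$.

The polynomial $w^HP(1/w)$ is divisible by $\prod_j(w-\lambda_j^s)$, the characteristic polynomial of $\Psi^s$. Hence, for $t\ge Hs$,

$$
g(t)=-\sum_{k=1}^H\beta_kg(t-ks).
$$

It follows that

$$
\psi(g(t))\le55\sum_{k=1}^H\psi(g(t-ks)).
$$

This is immediate if some $|g(t-ks)|\ge\sigma$, and follows from Cauchy–Schwarz otherwise.

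Let $s_0=\lfloor n/(2H)\rfloor\ge n/(4H)$, and average over $s\in\{s_0+1,\dots,2s_0\}$. All the indices $t-ks$ lie in $\{1,\dots,n\}$, and for each fixed $k$ they are distinct. The average is therefore at most $(55H/s_0)\sum_{u\le n}\psi(g(u))$. ∎

### C.3 The surviving models

For $\theta\in\mathcal N$, define

$$
\Delta_n(\theta)=\sum_{t\le n}\sum_ip_t(i)\,\psi\big(\mu_i^\theta(t)-\mu_i(t)\big).
$$

**Lemma 2.** With probability at least $1-2/T$, the set $\mathcal C$ is never empty, and every model that survives a checkpoint $n$ has $\Delta_n(\theta)\le36\ell$.

**Proof.** Reveal the independent action draws one round at a time. Put

$$
U_n(\theta)=\frac{\mathcal L_n(\theta)-\mathcal L_n(\mu)}{4\sigma^2}.
$$

Its increment in round $t$ is $(e^2-2e\varepsilon_t)/(4\sigma^2)$, where $e=\mu^\theta_{i_t}(t)-\mu_{i_t}(t)$. Conditional on the past and on $i_t$,

$$
\mathbb E\exp\{-(U_t-U_{t-1})\}\le\exp\Big\{-\frac{e^2}{8\sigma^2}\Big\}\le1-\frac{\psi(e)}9,
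$$

$$
\mathbb E\exp\{U_t-U_{t-1}\}\le\exp\Big\{\frac{3e^2}{8\sigma^2}\Big\}.
$$

Averaging the first bound over $i_t$ shows that $\exp\{\Delta_n(\theta)/9-U_n(\theta)\}$ is a supermartingale. Ville's inequality and a union bound give, with probability at least $1-1/T$,

$$
U_n(\theta)\ge\Delta_n(\theta)/9-\ell\qquad\text{for all }n\le T,\ \theta\in\mathcal N. \tag{8}
$$

Let $\theta_0\in\mathcal N$ be within $1/T$ of the truth. Since $\sigma^2\ge1/T$, the second bound makes $\exp\{U_n(\theta_0)-n/T\}$ a supermartingale. With probability at least $1-1/T$, therefore, $U_n(\theta_0)\le1+\log T\le\ell$ for every $n\le T$.

On both events, $U_n(\theta_0)-\min_{\mathcal N}U_n\le2\ell$, so $\theta_0$ is never removed. Every survivor has $U_n(\theta)\le U_n(\theta_0)+2\ell\le3\ell$. Now apply (8). ∎

### C.4 The regret bound

**Proof of Theorem 4.**

**Counting checkpoints.** At most $T/L\le M/2$ blocks have length $L$. Apart from the first and last blocks, each other block multiplies the elapsed time by at least $1+1/(4H)$. The total is at most $M/2+2+8H\log T\le M$.

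Call a maximal run of blocks with the same reference set a *stage*. Each change multiplies $|\mathcal V|$ by at most $2/3$, so there are at most $1+\log_{3/2}|\mathcal N|\le3\ell$ stages.

From now on, work on the event of Lemma 2.

**The forecast stays close.** Consider a block that starts after checkpoint $n\ge2\Lambda$. For $u\le n$, we have $p_u(i)\ge\Lambda/(Kn)$. Every survivor $\theta$ and every action $i$ therefore satisfy

$$
\sum_{u\le n}\psi\big(\mu_i^\theta(u)-\mu_i(u)\big)\le\frac{36\ell Kn}\Lambda .
$$

The difference of two models is the output of a block-diagonal system of order $2D$. For every round $t$ of the block, Lemma 1 gives

$$
\psi\big(\mu_i^\theta(t)-\mu_i(t)\big)\le\frac{7920KH^2\ell}\Lambda<\frac1{1+(\sigma L)^{2/3}} .
$$

Every survivor is thus within $a:=\sigma\{1+(\sigma L)^{2/3}\}^{-1/2}$ of the truth. More than two thirds of $\mathcal V$ are survivors, so the median lies between two survivors' values. Hence

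$$
|f_i(t)-\mu_i(t)|\le a,\qquad a\le\sigma,\qquad aL\le(\sigma L)^{2/3}. \tag{9}
$$

**A stage has little error before its last block.** Fix a stage with more than one block, and let its last block start after checkpoint $n$. Define

$$
X=\sum_t\sum_ip_t(i)\,\psi\big(f_i(t)-\mu_i(t)\big),
$$

where $t$ runs over the stage's rounds up to $n$.

For each $(t,i)$, at least half of $\mathcal V$ is at least as far from the truth as the median is. More than two thirds of $\mathcal V$ survive checkpoint $n$, since the reference set did not change there. At least $|\mathcal V|/6$ models have both properties. Summing over the survivors and using Lemma 2,

$$
\frac{|\mathcal V|}6X\le\sum_{\theta\in\mathcal C}\Delta_n(\theta)\le36\ell|\mathcal V|,\qquad\text{so}\qquad X\le216\ell . \tag{10}
$$

**From forecast error to regret.** We include the usual inverse-gap calculation. Fix a round after the first block, and drop $t$ from the notation. Put $\delta_i=f_{\hat\imath}-f_i$ and $e_i=f_i-\mu_i$, and let $i^*$ be a best action. Then

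$$
\mu_{i^*}-\mu_i=\delta_i-\delta_{i^*}+e_i-e_{i^*},\qquad\sum_iq(i)\delta_i\le\frac{K-1}\gamma,\qquad\frac1{q(i^*)}\le K+\gamma\delta_{i^*}.
$$

The arithmetic–geometric mean inequality gives

$$
|e_i|\le\frac1{2\gamma}+\frac\gamma2e_i^2,\qquad|e_{i^*}|\le\frac1{2\gamma q(i^*)}+\frac\gamma2q(i^*)e_{i^*}^2 .
$$

Using either these bounds or (9), we obtain

$$
\sum_iq(i)(\mu_{i^*}-\mu_i)\le\frac{2K}\gamma+\min\Big\{\gamma\sum_iq(i)e_i^2,\ 2a\Big\}. \tag{11}
$$

**Adding the costs.** In the last block of each stage, use the second term of the minimum in (11). In its other blocks, use the first term, together with $q_t\le2p_t$, $e_i^2=\sigma^2\psi(e_i)$, and (10). The minima then sum to at most $432\gamma\sigma^2\ell+2aL$ in each stage.

The first block is counted separately and costs at most $4\Lambda+2$. The uniform probes cost at most $2\sum_t\xi_t\le2\Lambda(1+\log T)$. On the event of Lemma 2, therefore,

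$$
\sum_t\sum_ip_t(i)\big\{\max_j\mu_j(t)-\mu_i(t)\big\}\le C\Lambda\log T+\frac{2KT}\gamma+3\ell\big\{432\gamma\sigma^2\ell+2(\sigma L)^{2/3}\big\}.
$$

The left side has expectation $\mathbb ER_T$ and never exceeds $2T$, so the complementary event adds at most $4$. Substituting $\gamma$ and $\Lambda$ gives

$$
\mathbb ER_T\le C\ell\sigma\sqrt{KT}+CKD^6\ell\log T\,\{1+(\sigma L)^{2/3}\}.
$$

The bounds $\ell\le CKD\log(KT)$ and $\sigma L\le1+2\sigma T/M$ complete the proof. ∎
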